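\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\nR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\bF}{\overline{F}}
\newcommand{\hnu}{\widehat{\nu}}
\newcommand{\EE}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\Ind}[1]{\mathbb{I}\left[ #1 \right]}
\newcommand\litem[1]{\item{\bfseries #1:}}

\begin{document}

\title{Risk-Aversion under Stochastic Orders:\\ A Combinatorial Dimension Governs\\ Finite-Time Regret in Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Risk-Aversion under Stochastic Orders}
\institute{}
\maketitle

\begin{abstract}
We study stochastic bandits in which the arms are ranked by any risk measure that agrees with a given integral stochastic order, for example any risk-averse functional or any function of the mean and the variance. Without continuity assumptions, we bound the regret at every horizon by a Lai--Robbins term plus a start-up cost. For every order, we determine the worst-case start-up cost through a combinatorial dimension, up to logarithmic factors and a constant rescaling of the gap. The cost is nearly parametric for all the classical orders on an interval, and infinite for their analogues in the plane.
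\end{abstract}

\section{Introduction}\label{section:intro}

In a stochastic multi-armed bandit, a learner repeatedly picks one of several unknown distributions (arms) and observes a loss drawn from it. When the arms are ranked by their means, the price of learning is known exactly. In $n$ rounds a suboptimal arm has to be pulled about $\ln n/D$ times, where $D$ is the Kullback--Leibler divergence from that arm to the set of distributions that would make it the best one \cite{LR85,BK96}. In medicine or finance, however, the arms are often ranked by a risk measure. Early work on this problem fixed one such measure \cite{Sani12,Maillard13}. Zimin, Ibsen-Jensen and Chatterjee \cite{ZIC14} proposed to treat whole classes of risk measures at once and to ask when learning is possible. They studied functions of the mean and the variance, and left general functionals, coherent risk measures and lower bounds as open problems.

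Two kinds of general results have followed. Finite-time bounds are available under a quantitative continuity assumption \cite{Cassel18,LL23}, and they involve a modulus of continuity in place of $D$. Bounds in terms of $D$ are available for continuous functionals \cite{CT22,Chang26}, but they are asymptotic, with a remainder that depends on the functional and on the instance. It has remained unclear for which classes of risk measures $D$ controls the regret from a horizon that can be named in advance.

Decision theory describes an attitude to risk by an order. One fixes a cone $\cU$ of disutility functions, and requires the risk of $G$ to be at most that of $F$ whenever every $u\in\cU$ has at most the same expectation under $G$ as under $F$ \cite{Muller97}. We answer the question above for every class of risk measures defined in this way.

Two examples illustrate the range of possible answers. (1)~A functional of a loss in $[0,1]$ is \emph{risk-averse} in the sense of Rothschild and Stiglitz \cite{RS70} if adding conditionally centered noise never decreases it. Such a functional can be discontinuous, non-convex and non-monotone, and can depend on the whole distribution. We show that all of them are about as easy to optimize as the mean. (2)~If the outcome has two coordinates, say severity of symptoms and toxicity, the same axiom is of no use. The regret can stay linear for an arbitrarily long time although $D$ exceeds a universal constant.

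We attach to each cone $\cU$ a scale-sensitive dimension $\Lambda(h)$ and prove the following. (1)~One optimistic algorithm, KL-LCB, pulls a suboptimal arm at most
\[
\frac{(1+16\eps)\ln n}{D}+\widetilde{O}_\eps\left(\frac{\Lambda(c_\eps D)}{D}\right)
\]
times in expectation, for every risk measure in the class, every instance, every $n$ and every $\eps\in(0,\frac12]$. Here $D$ is measured in a divergence that tends to the Kullback--Leibler divergence as $\eps\to0$, and the second term does not depend on $n$. (2)~For every order, a start-up cost of this size is unavoidable, even for continuous risk measures. (3)~Consequently, a sublinear bound in terms of $D$ alone exists if and only if the truncated nonnegative members of $\cU$ have finite fat-shattering dimension at all scales. The function $\Lambda$ is bounded if and only if $\cU$ has finite VC dimension, which is the case for risk aversion of every degree and for the class studied in \cite{ZIC14}.

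\smallskip\noindent{\em Other related works.}
KL-LCB is the empirical KL-UCB algorithm of \cite{Cappe13}, with a general risk measure and a new exploration function. Sharp analyses of such algorithms rely on a dual problem with finitely many variables \cite{Cappe13,AJK21}, whereas our dual variable ranges over $\cU$. Thompson sampling is asymptotically optimal for conditional value at risk \cite{Baudry21}, and Chang \cite{Chang26} obtains this for continuous functionals of arms with bounded densities. Liang and Luo \cite{LL23} use first-order dominance to compute confidence bounds over Kolmogorov and Wasserstein balls. Our dimension is a localized form of the fat-shattering dimension \cite{KS94,ABCH97}. Our concentration inequality is related to the likelihood ratio inequalities of Wong and Shen \cite{WS95}, but it is distribution-free and has an asymptotically exact exponent. Its proof borrows a large ghost sample from \cite{Devroye82}, adaptively stopped chaining from \cite{Ossiander87}, and the use of a negative quadratic term from \cite{LRS15}. The link between shattering by convex classes and cubes, used in the lower bound, can be found in \cite{MV03}.

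\smallskip\noindent{\em Organization.}
Section~\ref{section:problem} sets up the problem and lists the orders we have in mind. Section~\ref{section:results} defines the dimension and states the upper and lower bounds. Section~\ref{section:discussion} describes what remains open. All proofs are collected in Section~\ref{section:proofs}.

\section{The problem}\label{section:problem}

Let $\cX$ be a compact metric space of outcomes and let $\cP$ be the set of Borel probability measures on $\cX$, with the weak topology. We write $P[v]=\int v\,dP$. A risk measure is any Borel function $R:\cP\to\nR$, and it is known to the learner. The arms have unknown distributions $\nu_1,\dots,\nu_K\in\cP$. In round $t$ the learner picks an arm $a_t$ and sees an independent sample from $\nu_{a_t}$. Let $T_i(t)$ be the number of pulls of arm $i$ in the first $t$ rounds, and let $\hnu_{i,s}$ be the empirical distribution of its first $s$ samples. With $R^\star=\min_iR(\nu_i)$ and $\Delta_i=R(\nu_i)-R^\star$, the regret of \cite{ZIC14} is
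\[
\regret_n=\sum_{t=1}^nR(\nu_{a_t})-nR^\star=\sum_{i:\Delta_i>0}\Delta_iT_i(n)\enspace .
\]
We therefore state our upper bounds for $\EE{T_i(n)}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

Let $\cU$ be a convex cone of continuous functions on $\cX$ that contains all real constants and some nonconstant function. It generates the order
\[
G\preceq F\quad\Longleftrightarrow\quad G[u]\le F[u]\ \text{ for all }u\in\cU\enspace .
\]
We say that $R$ \emph{respects} $\cU$ if $G\preceq F$ implies $R(G)\le R(F)$. This is our only structural assumption on $R$. In the first four examples below, $\cX=[0,1]$.
\begin{enumerate}
\litem{Mean and Variance} $\cU$ consists of the polynomials of degree at most two. Then $R$ respects $\cU$ exactly when $R=f(\text{mean},\text{variance})$ for some $f$, as in \cite{ZIC14}.
\litem{Risk Aversion} $\cU$ consists of the convex functions. This covers all law-invariant coherent and convex risk measures \cite{BM06}. It also covers non-monotone criteria, such as the mean plus any positive multiple of the standard deviation, the mean absolute deviation or the Gini mean difference, and the threshold variance problem of \cite{ZIC14}.
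\litem{Risk Attitudes of Degree $k$} $\cU$ consists of the functions whose divided differences of order $k$ are nonnegative \cite{Ekern80}. The cases $k=1,2,3$ express monotonicity, risk aversion and aversion to skewed losses.
\litem{Arbitrary Functionals} $\cU$ consists of all continuous functions. Every $R$ respects it.
\litem{Vector Outcomes} $\cX=[0,1]^m$, and $\cU$ consists of the convex functions, or of the coordinatewise increasing functions, or of the polynomials of degree at most $k$.
\end{enumerate}

To measure the difficulty of an instance, let $P,G\in\cP$ have densities $p,g$ with respect to a common measure, and put
\[
H_\eps(P,G)=\frac1\eps\left(1-\int p^{1-\eps}g^{\eps}\right)\quad\text{for }0<\eps\le\tfrac12\ ,\qquad H_0(P,G)=\KL(P,G)\enspace .
\]
Then $H_{1/2}=\int(\sqrt p-\sqrt g)^2$ is the squared Hellinger distance, which is at least the squared total variation distance. Also, $H_\eps\le1/\eps$, and $H_\eps$ increases to $\KL$ as $\eps\downarrow0$. The \emph{information gap} of arm $i$ is
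\[
D_i(\eps)=\inf\left\{H_\eps(\nu_i,G):G\in\cP,\ R(G)\le R^\star\right\}\enspace .
\]
We look for bounds on $\EE{T_i(n)}$ that depend on the risk measure and on the instance only through this gap.

\section{Our Results}\label{section:results}

A class of functions \emph{shatters} the points $\xi_1,\dots,\xi_d$ with gap $a>0$ at levels $\tau_1,\dots,\tau_d$ if, for each $S\subseteq\{1,\dots,d\}$, some member $u$ satisfies $u(\xi_j)\ge\tau_j+a$ for $j\in S$ and $u(\xi_j)\le\tau_j$ for $j\notin S$.

\begin{definition}\label{def:dim}
For $r,\delta\in(0,1]$, let $d(r,\delta)$ be the supremum of the number of points that $\{u\in\cU:u\ge0\}$ shatters with gap $\delta r$ at levels in $[1,1+r]$. The dimension of $\cU$ at scale $h\in(0,1]$ is
\[
\Lambda(h)=\sup_{\sqrt h\le\delta\le1}\delta^2\,d(\sqrt h,\delta)\enspace .
\]
\end{definition}

Constants shatter one point, so $\Lambda\ge1$. The function $d(r,\delta)$ is nonincreasing in $\delta$. It is also nonincreasing in $r$, since for $r'<r$ we may replace $u$ by $1+(r'/r)(u-1)$. The next lemma makes $\Lambda$ easy to bound in the classical cases. By the VC dimension of $\cU$ we mean that of the sets $\{u>0\}$, $u\in\cU$.

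\begin{lemma}\label{lemma:vc}
If $\cU$ has VC dimension $d\le\infty$, then $d\le\sup_h\Lambda(h)\le2d$.
\end{lemma}

\subsection{The upper bound}\label{section:upper}

If $F$ has no atoms, then every Kullback--Leibler ball around the empirical distribution misses $F$. Optimism needs less: the ball should contain some distribution that lies below $F$ in the order. Part~(a) of the following lemma says that it does, at nearly the radius that would be needed for a single Bernoulli parameter. Part~(b) says that everything in the ball lies above some distribution close to $F$.

\begin{lemma}[Concentration modulo the order]\label{lemma:concentration}
There are universal constants $c_1\in(0,1)$ and $C_1\ge9$ with the following property. Call $(\eps,h)$ admissible if $0<\eps\le\frac12$, $0<h\le c_1\eps^4$ and $\Lambda(h)<\infty$, and set
\[
\Gamma_s(\eps,h)=C_1\left(\frac{sh}{\eps^5}+\frac{\Lambda(h)}{\eps^{10}}\ln^5\frac{s\Lambda(h)}{h}\right)\enspace .
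\]
Let $\hF$ be the empirical distribution of $s$ independent samples from $F\in\cP$. For admissible $(\eps,h)$ and $x\ge0$, each of the following holds with probability at least $1-e^{-x}$.
\begin{enumerate}
\item[(a)] Some $G\preceq F$ satisfies $s\KL(\hF,G)\le(1+4\eps)x+\Gamma_s(\eps,h)$.
\item[(b)] For every $G\in\cP$ there is $G'\preceq G$ with
\[
sH_\eps(F,G')\le s\KL(\hF,G)+3x/\eps+\Gamma_s(\eps,h)\enspace .
\]
\end{enumerate}
\end{lemma}

Part~(a) dictates the exploration function. Let $\ell_t=\ln t+2\ln(1+\ln t)$ and
\[
\beta(s,t)=\inf_{(\eps,h)\text{ admissible}}\Big\{(1+4\eps)\big(\ell_t+\ln(s(s+1))\big)+\Gamma_s(\eps,h)\Big\}\enspace .
\]
This function depends on $\cU$ but not on $R$. The algorithm is shown in Figure~\ref{fig:kl-lcb}.\footnote{Since $R$ is Borel, the indices and the events that they are attained are universally measurable. Any upper bound on $\Lambda$ can replace $\Lambda$ in both the algorithm and Theorem~\ref{theorem:upper}.}

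\begin{figure}[h]
\centering
\fbox{
\begin{minipage}{.95\textwidth}
{\bfseries Input}: Risk measure $R$, exploration function $\beta$.\\
Pull every arm once.\\
{\bfseries In each round $t=K+1,K+2,\dots$}
\begin{enumerate}
\item For each arm $i$, with $s=T_i(t-1)$, form $B_i(t)=\{G\in\cP:s\KL(\hnu_{i,s},G)\le\beta(s,t)\}$.
\item Let $a_t$ minimize the index $\inf_{G\in B_i(t)}R(G)$. In a tie, prefer an arm whose infimum is attained.
\item Pull arm $a_t$.
\end{enumerate}
\end{minipage}
}
\caption{The KL-LCB algorithm}
\label{fig:kl-lcb}
\end{figure}

\begin{theorem}[Finite-time bound]\label{theorem:upper}
There are universal constants $c,C$ such that the following holds for KL-LCB, for every $\cU$, every $R$ that respects $\cU$, and every instance. Let $i$ be a suboptimal arm, $0<\eps\le\frac12$, $0<D\le D_i(\eps)$ and $h=c\eps^6D$. Then for all $n\ge1$,
\[
\EE{T_i(n)}\le\frac{(1+16\eps)\ln n}{D}+\frac{C}{\eps^{10}}\cdot\frac{\Lambda(h)}{D}\ln^5\frac{\Lambda(h)}{h}\enspace .
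\]
\end{theorem}

\begin{corollary}\label{cor:asymptotic}
Suppose in addition that $\Lambda(h)<\infty$ for all $h$. Let $\overline{K}_i$ be the minimum of $\KL(\nu_i,\cdot)$ over the closure of $\{G:R(G)\le R^\star\}$. Then
\[
\limsup_{n\to\infty}\frac{\EE{T_i(n)}}{\ln n}\le\frac1{\overline{K}_i}\enspace .
\]
\end{corollary}

For comparison, let $K_i=\inf\{\KL(\nu_i,G):R(G)<R^\star\}$. The usual change of measure \cite{BK96,GMS19,CT22} gives $\liminf_n\EE{T_i(n)}/\ln n\ge1/K_i$ for every algorithm whose expected regret is $o(n^a)$ for all $a>0$ on all instances. If $R$ is lower semicontinuous, then $\overline{K}_i>0$, and $\overline{K}_i=K_i$ unless $R^\star$ is one of the countably many jumps of the monotone function $y\mapsto\inf\{\KL(\nu_i,G):R(G)\le y\}$. Outside these exceptional values, the leading constant is optimal.

\smallskip\noindent{\bf Efficiency.} We now evaluate the start-up cost for specific orders.
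\begin{enumerate}
\litem{Finite VC dimension} If $\cU$ has VC dimension at most $d$, then Lemma~\ref{lemma:vc} gives
\begin{equation}\label{eq:vc}
\EE{T_i(n)}\le\frac{1}{D_i(\eps)}\left((1+16\eps)\ln n+\frac{Cd}{\eps^{10}}\ln^5\frac{d}{\eps^6D_i(\eps)}\right)\enspace .
\end{equation}
A divided difference of order $k$ combines $k+1$ function values with alternating signs, so its nonnegativity excludes one sign pattern on any $k+1$ points. Hence (\ref{eq:vc}) holds with $d=k$ for risk attitudes of degree $k$. In particular, it holds with $d=2$ for \emph{every risk-averse functional}. It also holds for linear spaces of dimension $d$, and so for arbitrary functions of finitely many moments of a vector outcome.

\litem{Mean and variance} Here (\ref{eq:vc}) holds with $d=3$ for every Borel $f$. Let $\rho_i$ be the $\ell_1$ distance from the mean and variance of arm $i$ to the set $\{f\le R^\star\}$. The $\ell_1$ distance between two mean--variance pairs is at most four times the total variation distance, so $D_i(\frac12)\ge\rho_i^2/16$. If $f$ has modulus of continuity $\varphi$, then $\rho_i\ge\varphi^{-1}(\Delta_i)$, and we recover the order of the logarithmic term of \cite{ZIC14}. No continuity is needed at the best arm.

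\litem{Polynomial cost} Let $\cX=\{-1\}\cup[0,1]$ and $0<\alpha\le1$. Let $\cU$ consist of the functions whose $\alpha$-H\"older constant on $[0,1]$ is at most $(u(0)-u(-1))/2$. A nonnegative member satisfies $u\ge u(0)/2$ on $[0,1]$. If it is at most $2$ somewhere on $[0,1]$, its H\"older constant is therefore at most $2$. So shattered points of $[0,1]$ are at least $(\delta r/2)^{1/\alpha}$ apart. Conversely, points that are $(2\delta r)^{1/\alpha}$ apart are shattered by bumps added to the constant $1$, with $u(-1)=0$. Thus $d(r,\delta)\asymp(\delta r)^{-1/\alpha}$ and
\[
\Lambda(h)/h\asymp\max\{h^{-1-1/(2\alpha)},\,h^{-1/\alpha}\}\enspace ,
\]
with constants depending on $\alpha$. The two terms come from the two ends of the range of $\delta$ in Definition~\ref{def:dim}.
\end{enumerate}

\subsection{The lower bound}\label{section:lower}

The start-up cost in Theorem~\ref{theorem:upper} is necessary for every order.

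\begin{theorem}[Necessity of the dimension]\label{theorem:lower}
There is a universal $c>0$ such that for every $\cU$, $h\in(0,1]$ and $n\ge1$, some continuous $R:\cP\to[0,1]$ that respects $\cU$ has the following property. For every algorithm there is a two-armed instance whose suboptimal arm $i$ has $\Delta_i=1$ and $D_i(\frac12)\ge h/1024$, and on which
\[
\EE{\regret_n}=\EE{T_i(n)}\ge c\min\left\{n,\frac{\Lambda(h)}{h}\right\}\enspace .
\]
\end{theorem}

\begin{example}
Let $\cX=[0,1]^2$ and take any finite set of points on the arc $\{\xi\in\cX:\|\xi\|_2=1\}$. For each of them there is a function $(\langle v,\cdot\rangle-a)_+$ with $v\ge0$ that equals $2$ at that point and vanishes at the others. Sums of these functions are nonnegative, convex and increasing. Hence $\Lambda(1)=\infty$ both for risk aversion and for monotonicity in the plane. At every horizon, some continuous risk measure in these classes forces regret $cn$, although $\Delta_i=1$ and $D_i(\frac12)\ge1/1024$. The same holds for arbitrary functionals on $[0,1]$. In particular, continuity alone yields no sublinear bound in terms of the information gap.
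\end{example}

Together, the two theorems give a characterization.

\begin{corollary}\label{cor:characterization}
The following are equivalent.
\begin{enumerate}
\item[(i)] There is a function $\Psi(n,h)$, which is $o(n)$ for each $h>0$, such that every $R$ that respects $\cU$ admits an algorithm with $\EE{T_i(n)}\le\Psi(n,h)$ whenever $D_i(\frac12)\ge h$.
\item[(ii)] $\Lambda(h)<\infty$ for all $h\in(0,1]$.
\item[(iii)] For each $a>0$, the class $\{\min(u,1):u\in\cU,\ u\ge0\}$ shatters only boundedly many points with gap $a$.
\end{enumerate}
In that case one can take $\Psi(n,h)=9\ln n/h+\Psi_0(h)$ with $\Psi_0(h)<\infty$.
\end{corollary}

Condition~(iii) is the criterion of \cite{ABCH97} for a uniform Glivenko--Cantelli class.

\section{Conclusion and discussion}\label{section:discussion}

For a class of risk measures defined by an integral stochastic order, the regret splits into two parts. The part that grows with the horizon is governed by the information gap, as it is for the mean. The other part is a start-up cost, which is governed by a combinatorial dimension of the order. On an interval, risk aversion alone makes this cost nearly parametric.

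Our bounds do not match exactly. They differ by a fifth power of a logarithm and by a constant factor in the argument of $\Lambda$, and we did not try to optimize the powers of $\eps$. The lower bound concerns the hardest risk measure in a class, and a particular member may be much easier. We have also not addressed the computation of the index, which depends on how $R$ is given. Finally, Lemma~\ref{lemma:concentration} is not specific to regret, and it would be natural to use it for best arm identification.

\section{Proofs}\label{section:proofs}

Let $\cU_+$ be the set of strictly positive members of $\cU$. Since $C(\cX)$ is separable, all suprema over $\cU_+$ below can be restricted to countable dense subsets.

\begin{proof}[Lemma \ref{lemma:vc}]
Suppose that some points are shattered with gap $\delta r$ at levels in $[1,1+r]$. Cover $[1,1+r]$ by at most $2/\delta$ half-open intervals of length $\delta r$. Consider the points whose levels fall in one interval, and let $\tau$ be the largest of these levels. The sets $\{u-\tau>0\}$ shatter these points in the VC sense. Hence $d(r,\delta)\le2d/\delta$ and $\Lambda\le2d$.

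Conversely, suppose that functions $u_S$ shatter $k$ points in the VC sense. Scale them so that $u_S\ge1$ on $S$. For small $r$, all the functions $1+ru_S$ are nonnegative, so $\Lambda(r^2)\ge d(r,1)\ge k$. \qed
\end{proof}

The proof of Lemma~\ref{lemma:concentration} needs three auxiliary results. The first turns it into a statement about an empirical process indexed by $\cU_+$. The second controls a truncated version of this process, and the third controls what is lost by truncating.

For $0<\eps\le\frac12$, put $\theta=\eps/(1-\eps)\in[\eps,1]$ and $\ln_\eps v=(1-v^{-\theta})/\theta$. Put $\ln_0=\ln$. We use the standard variational formula
\begin{equation}\label{eq:variational}
H_\eps(P,G)=\sup_{v\in C(\cX),\ v>0}\big\{P[\ln_\eps v]-G[v-1]\big\}\ ,\qquad0\le\eps\le\tfrac12\enspace .
\end{equation}
It follows by maximizing the integrand at $v=(p/g)^{1-\eps}$, truncating $v$ to $[1/k,k]$, and approximating by continuous functions in $L^1(P+G)$.

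\begin{lemma}[Duality]\label{lemma:duality}
For $P,G\in\cP$ and $0\le\eps\le\frac12$, there is $G'\preceq G$ with
\[
H_\eps(P,G')\le S:=\sup_{u\in\cU_+}\big\{P[\ln_\eps u]-G[u-1]\big\}\enspace .
\]
\end{lemma}

\begin{proof}
We may assume $S<\infty$. In $C(\cX)\times\nR$, the open convex set $\{(v,a):v>0,\ a<P[\ln_\eps v]\}$ is disjoint from the convex set $\{(u,a):u\in\cU,\ a\ge S+G[u-1]\}$. By the Hahn--Banach theorem, a closed hyperplane separates them. It is not vertical, because $1\in\cU$ is interior to $\{v>0\}$. So there are a finite signed measure $G'$ and a number $a$ such that
\[
P[\ln_\eps v]\le a+G'[v]\quad(v>0)\ ,\qquad a+G'[u]\le S-1+G[u]\quad(u\in\cU)\enspace .
\]
Scaling $u$ in the second inequality gives $G'[u]\le G[u]$ on $\cU$, and hence $G'[1]=1$. Taking $u=0$ gives $a\le S-1$. In the first inequality, $v=1+tw$ with $w\ge0$ and $t\to\infty$ gives $G'[w]\ge0$. Thus $G'\in\cP$ and $G'\preceq G$. By (\ref{eq:variational}), $H_\eps(P,G')\le a+1\le S$. \qed
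\end{proof}

Write $[t]_b$ for the projection of $t$ onto $[-b,b]$, and let $\psi(t)=e^t-1-t$.

\begin{lemma}[Truncated process]\label{lemma:chaining}
The following holds if $c_1$ is small enough. Let $(\eps,h)$ be admissible, $\eps\le|\kappa|\le1$, $b\ge\ln(3s/h)$ and $x\ge0$. With probability at least $1-e^{-x}$, all functions $z=\kappa[\ln u]_b$ with $u\in\cU_+$ satisfy
\[
s\big(\hF[z]-F[e^z-1]\big)\le(1+3\eps)x+C\eps^{-4}\big(sh+\Lambda(h)b^5\big)\enspace .
\]
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda(h)$. Let $\eta=c_2\eps^2$, where $c_2\le1/12$ is a universal constant fixed in Step~4. Let $c_1=c_2^2/64$ and $r=8\sqrt h/\eta$, so that $\sqrt h\le r\le1$.

\smallskip\noindent{\em Step 1: a finite population.}
Add $\lceil8s^2e^{2b}\rceil$ further independent samples. Let $\bF$ be the empirical distribution of all $M$ samples, and note that $M\le e^{Cb}$. Given the original sample and a function $z$ with $|z|\le b$, Chebyshev's inequality gives $\bF[e^z]\le F[e^z]+1/s$ with probability at least $\frac12$. Apply this to a function $z$ that violates the claim, if there is one. We see that, after enlarging $C$, it suffices to prove the claim with $\bF$ in place of $F$ and with failure probability $e^{-x}/2$.

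Condition on the unordered collection of the $M$ points. The original sample is drawn from it without replacement, so Hoeffding's comparison theorem \cite[Theorem 4]{Hoeffding63} gives
\[
\EE{e^{s\hF[v]}}\le\bF[e^v]^s\le e^{s\bF[e^v-1]}
\]
for each fixed function $v$ on these points. By Markov's inequality and a union bound, for a finite family $\mathcal V$ and $p>0$, with probability at least $1-e^{-x'}$,
\begin{equation}\label{eq:chernoff}
(\hF-\bF)[v]\le p\,\bF[\psi(v/p)]+\frac{p\,(x'+\ln|\mathcal V|)}{s}\qquad\text{for all }v\in\mathcal V\enspace .
\end{equation}

\smallskip\noindent{\em Step 2: nets with relative accuracy.}
Define
\[
w(t)=\min\{1,\max\{|t|,r\}\}\ ,\qquad g(t)=\int_0^t\frac{dt'}{w(t')}\enspace .
\]
The interval $g([-b,b])$ has length $2(b+\ln(1/r))\le4b$. Since $w$ is 1-Lipschitz, so is $\ln w\circ g^{-1}$. Therefore $|g(t)-g(t')|\le\delta\le\frac12$ implies
\begin{equation}\label{eq:relative}
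\tfrac12w(t)\le w(t')\le2w(t)\qquad\text{and}\qquad|t-t'|\le2\delta w(t)\enspace .
\end{equation}

Let $4\sqrt h\le\delta\le\frac12$, and suppose that the functions $g([\ln u]_b)$, $u\in\cU_+$, shatter some points with gap $\delta/2$ at levels $a_j$. Consider the points whose levels lie in a window $[a,a+\frac14]$. Put $t_0=g^{-1}(a)$ and $\rho=w(t_0)\in[r,1]$. On $[a,a+\frac12]$, the derivative of $g^{-1}$ lies in $[\rho/2,2\rho]$. So the functions $e^{-t_0}u\in\cU_+$ shatter these points with gap $\delta\rho/4$ at the levels
\[
e^{g^{-1}(a_j)-t_0}\in[1,e^{\rho/2}]\subseteq[1,1+\rho]\enspace .
\]
(The truncation can be dropped here because $a_j$ and $a_j+\delta/2$ both lie in $g([-b,b])$.) The window thus accounts for at most
\[
d(\rho,\delta/4)\le d(\sqrt h,\delta/4)\le16\Lambda/\delta^2
\]
points. In total, at most $Cb\Lambda/\delta^2$ points are shattered.

We now use the covering theorem of \cite{ABCH97} (see also \cite[Theorem 12.8]{AB99}). Suppose that a class of functions from $M$ points to an interval of length $\ell\ge\delta$ shatters at most $d$ points with gap $\delta/2$, where $d\ge1$. Then it has a $\delta$-net in the supremum norm of log-cardinality at most $Cd\ln^2(2M\ell/\delta)$. In our case this gives a family $\mathcal N_\delta$ with
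\[
\ln|\mathcal N_\delta|\le A/\delta^2\ ,\qquad A=C\Lambda b^3\enspace ,
\]
such that every $y=[\ln u]_b$ has some $y'\in\mathcal N_\delta$ with $|g(y)-g(y')|\le\delta$ at all $M$ points.

\smallskip\noindent{\em Step 3: chaining.}
Let $L=\lceil\log_2(2/r)\rceil\le Cb$ and $\delta_k=2^{-k}\eta/L$. Let $J\le L$ be the least $k\ge0$ with $\delta_k\le\eta r$. Since $L\le2/r$, we have $\delta_J\ge\eta r/2=4\sqrt h$, so Step~2 applies to $\delta_0,\dots,\delta_J$. For $y=[\ln u]_b$, choose approximations $y_k\in\mathcal N_{\delta_k}$ and put $w_0=w(y_0)$. By (\ref{eq:relative}),
\[
|y-y_k|\le2\delta_kw(y)\le4\delta_kw_0\qquad\text{and}\qquad w_0\le2w(y)\enspace .
\]
At each of the $M$ points, stop the chain at the first $k$ with $\delta_k\le\eta w_0$. This happens by step $J$, because $w_0\ge r$. We obtain
\[
y-y_0=\sum_{k=1}^Jv_k+v_*\ ,\qquad v_k=(y_k-y_{k-1})\Ind{\delta_{k-1}>\eta w_0}\ ,\qquad|v_*|\le4\eta w_0^2\enspace .
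\]
We have $|v_k|\le12\delta_kw_0$, and the indicator then gives $|v_k|\le24\delta_k^2/\eta$. Set $p_k=24L\delta_k^2/\eta$, so that $\sum_{k\ge1}p_k\le8\eta$. Since $\psi(t)\le t^2$ for $|t|\le1$,
\[
p_k\psi(\pm v_k/p_k)\le v_k^2/p_k\le6\eta w_0^2/L\enspace .
\]
The function $v_k$ is determined by $(y_0,y_{k-1},y_k)$, so it ranges over a family of log-cardinality at most $3A/\delta_k^2$.

Let $\lambda=1-\eps$ and $x'=x+\ln(2L+4)$. Apply (\ref{eq:chernoff}) to the functions $\pm v_k$ with $p=p_k$, to the functions $w_0^2$ with $p=1$, and to the functions $\kappa y_0$ with $p=1/\lambda$. These $J+2$ inequalities hold together with probability at least $1-e^{-x}/2$. The one for $w_0^2$ gives
\[
|(\hF-\bF)[v_*]|\le4\eta(\hF+\bF)[w_0^2]\le12\eta\bF[w_0^2]+4\eta(x'+A/\delta_0^2)/s\enspace .
\]
Adding those for $\pm v_k$, we get
\[
|(\hF-\bF)[y-y_0]|\le18\eta\bF[w_0^2]+\frac{12\eta x'+CAL^2/\eta^2}{s}\enspace .
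\]
Finally we add the one for $\kappa y_0$ and use $1/\lambda+12\eta\le1+3\eps$. For $z=\kappa y$ and $z_0=\kappa y_0$ the result is
\begin{equation}\label{eq:chained}
(\hF-\bF)[z]\le\bF\left[\frac{\psi(\lambda z_0)}{\lambda}+72\eta|\kappa|w(y)^2\right]+\frac{(1+3\eps)x'+CAL^2/\eta^2}{s}\enspace .
\end{equation}

\smallskip\noindent{\em Step 4: absorbing the errors.}
We claim that, pointwise,
\begin{equation}\label{eq:pointwise}
\psi(\lambda z_0)/\lambda+72\eta|\kappa|w(y)^2\le\psi(z)+Cr^2\enspace .
\end{equation}
If $|y|\le r$, then $w(y)=r$ and $|z_0|\le2r$, so the left side is at most $Cr^2$.

Suppose that $|y|>r$. Then $|\kappa|w(y)\le\min\{1,|z|\}$, and so $|z-z_0|\le2\eta\min\{1,|z|\}$. Put $m=\min\{1,z^2\}\max\{1,e^{\lambda z}\}$. The derivative of $t\mapsto\psi(\lambda t)/\lambda$ is $e^{\lambda t}-1$, which gives
\[
\psi(\lambda z_0)/\lambda\le\psi(\lambda z)/\lambda+C\eta m\enspace .
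\]
Since $\eps\le|\kappa|$, we also have $72\eta|\kappa|w(y)^2\le72c_2\eps m$. On the other hand, the function $q(t)=1-(1-t)e^t$ satisfies $q(t)\ge c\min\{1,t^2\}\max\{1,e^t\}$ on $\nR$. Therefore
\[
\psi(z)-\frac{\psi(\lambda z)}{\lambda}=\int_\lambda^1\frac{q(\mu z)}{\mu^2}\,d\mu\ge c\eps m\enspace .
\]
The constants in these estimates do not depend on $c_2$, so (\ref{eq:pointwise}) holds once $c_2$ is small enough.

Insert (\ref{eq:pointwise}) into (\ref{eq:chained}) and note that $z+\psi(z)=e^z-1$. Since $r^2\le C\eps^{-4}h$ and $AL^2/\eta^2\le C\eps^{-4}\Lambda b^5$, this is the inequality required in Step~1. \qed
\end{proof}

The next lemma uses the convexity of $\cU$ to rule out a large supply of narrow spikes.

\begin{lemma}[Envelope]\label{lemma:envelope}
Let $F\in\cP$, $\cE=\{u\in\cU_+:F[u]=1\}$ and $\sigma(\xi)=\sup_{u\in\cE}u(\xi)$. Then $F(\sigma>t)\le4\Lambda(h)^2/t$ for all $t>0$ and $h\in(0,1]$.
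\end{lemma}

\begin{proof}
Let $d=d(1,1)\le\Lambda(h)$, which we may assume to be finite. Suppose that $p=F(\sigma>t)\ge2d(d+1)/t$. Draw $\xi_0,\dots,\xi_d$ independently from $F$ conditioned on $\{\sigma>t\}$. Let $u_j$ be the first member of a fixed dense sequence in $\cE$ with $u_j(\xi_j)>t$. For $j\ne k$, independence gives $\EE{u_j(\xi_k)}\le1/p$. So for some realization,
\[
\sum_{j\ne k}u_j(\xi_k)\le\frac{d(d+1)}{p}\le\frac t2\enspace .
\]
For every $S$, the nonnegative function $\frac2t\sum_{j\in S}u_j\in\cU$ is at least $2$ at the points indexed by $S$ and at most $1$ at the others. Hence $d(1,1)\ge d+1$, a contradiction. Thus $p<2d(d+1)/t\le4\Lambda(h)^2/t$. \qed
\end{proof}

\begin{proof}[Lemma \ref{lemma:concentration}]
Write $\Lambda=\Lambda(h)$ and take $b=2\eps^{-1}\ln(s\Lambda/h)$. Then $b\ge\ln(3s/h)$ and
\begin{equation}\label{eq:b}
e^{\eps b}\ge8s\Lambda^2/\eps\enspace .
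\end{equation}
Let $\Theta=C\eps^{-4}(sh+\Lambda b^5)$ be the last term in Lemma~\ref{lemma:chaining}. For $C_1$ large enough,
\begin{equation}\label{eq:theta}
\Theta/\eps+3\ln(3e^3/\eps)\le\Gamma_s(\eps,h)\enspace .
\end{equation}

(a) Let $X_1,\dots,X_s$ be the sample, and let $\cE$ and $\sigma$ be as in Lemma~\ref{lemma:envelope}. Among the positive multiples of $u$, the quantity $\hF[\ln u]-F[u-1]$ is largest for the one with $F[u]=1$. So by Lemma~\ref{lemma:duality} there is $G\preceq F$ with
\[
s\KL(\hF,G)\le W:=\sup_{u\in\cE}\sum_{j=1}^s\ln u(X_j)\enspace .
\]
Let $O=\{\sigma>e^b\}$. Lemma~\ref{lemma:envelope} and (\ref{eq:b}) give $F(O)\le1/(2s)$. Let $F'$ be $F$ conditioned on the complement of $O$. For $u\in\cE$ and $z=[\ln u]_b$, we have $\ln u\le z$ outside $O$, and
\[
F'[e^z-1]\le F'[u]+e^{-b}-1\le2/s\enspace .
\]
Condition on the indices and values of the samples that fall in $O$. The remaining samples, at most $s$ in number, are independent with law $F'$. Lemma~\ref{lemma:chaining} with $\kappa=1$, applied to them for every $x$, shows that
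\[
W\le2+Y+\sum_{j:X_j\in O}\ln\sigma(X_j)\enspace ,
\]
where, conditionally, $Y$ is stochastically dominated by $\Theta+(1+3\eps)E$ with $E$ standard exponential.

Let $\mu=1/(1+4\eps)$, so that $1-\mu\ge\eps$. The conditional expectation of $e^{\mu Y}$ is at most $e^{\mu\Theta}(1+4\eps)/\eps\le3e^{\mu\Theta}/\eps$. Integrating the tail bound of Lemma~\ref{lemma:envelope} and using (\ref{eq:b}), we get
\[
\int_O\sigma^\mu\,dF\le\frac{4\Lambda^2e^{-(1-\mu)b}}{1-\mu}\le\frac1s\enspace .
\]
Hence $\EE{e^{\mu W}}\le e^2(1+1/s)^s\cdot3e^{\mu\Theta}/\eps\le3e^{3+\mu\Theta}/\eps$. Markov's inequality and (\ref{eq:theta}) prove~(a).

(b) Work on the event of Lemma~\ref{lemma:chaining} with $\kappa=-\theta$. For $u\in\cU_+$, let $v=u+1/s\in\cU_+$ and $y=[\ln v]_b$. Since $v\ge e^{-b}$, we have $y\le\ln v$. By (\ref{eq:b}),
\[
\ln_\eps u\le\ln_\eps v\le\frac{1-e^{-\theta y}}{\theta}+\frac{e^{-\theta b}}{\theta}\le\frac{1-e^{-\theta y}}{\theta}+\frac1s\enspace .
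\]
The inequality of Lemma~\ref{lemma:chaining} for $z=-\theta y$, divided by $\theta s$, gives
\[
F\left[\frac{1-e^{-\theta y}}{\theta}\right]\le\hF[y]+\frac{3x+\Theta}{\eps s}\enspace .
\]
Therefore, for every $G\in\cP$,
\[
F[\ln_\eps u]-G[u-1]\le\hF[\ln v]-G[v-1]+\frac2s+\frac{3x+\Theta}{\eps s}\enspace .
\]
By (\ref{eq:variational}), $\hF[\ln v]-G[v-1]\le\KL(\hF,G)$. Take the supremum over $u$, and apply Lemma~\ref{lemma:duality} and (\ref{eq:theta}). \qed
\end{proof}

\begin{proof}[Theorem \ref{theorem:upper}]
Take $c=\min\{c_1,1/(6C_1)\}$. Since $D\le1/\eps$, we have $h\le c_1\eps^5$. We may assume that $\Lambda=\Lambda(h)$ is finite, so that $(\eps,h)$ is admissible. Write $\Gamma_s=\Gamma_s(\eps,h)$.

Fix an optimal arm $i^\star$. Call a round $t>K$ \emph{good} if $B_{i^\star}(t)$ contains some $G\preceq\nu_{i^\star}$. The minimum of $\KL(\hnu_{i^\star,s},\cdot)$ over the compact set $\{G\preceq\nu_{i^\star}\}$ is attained, so Lemma~\ref{lemma:concentration}(a) remains valid for the infimum of its thresholds over admissible pairs. A union bound over $s$ shows that round $t$ fails to be good with probability at most $e^{-\ell_t}$. These probabilities sum to at most $1$ over $t\ge2$.

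In a good round, $B_{i^\star}(t)$ contains a distribution of risk at most $R^\star$. So does the set of the chosen arm: either its index is smaller than $R^\star$, or both indices equal $R^\star$ and the tie-breaking rule applies.

Call $s$ \emph{regular} if the conclusion of Lemma~\ref{lemma:concentration}(b) holds for $\hnu_{i,s}$ with $x=\ln(s(s+1))$. The expected number of irregular $s$ is at most $1$. Suppose that arm $i$ is pulled in a good round $t\le n$ and that $s=T_i(t-1)$ is regular. Take $G\in B_i(t)$ with $R(G)\le R^\star$. The distribution $G'\preceq G$ supplied by the lemma also has $R(G')\le R^\star$, so $H_\eps(\nu_i,G')\ge D$. It follows that
\begin{equation}\label{eq:count}
sD\le\beta(s,t)+\frac{3\ln(s(s+1))}{\eps}+\Gamma_s\le(1+4\eps)\ell_n+3\Gamma_s\enspace .
\end{equation}

We now solve for $s$. The first term of $3\Gamma_s$ is at most $\eps sD/2$, by the choice of $c$. Put $Q=\Lambda/h\ge2$. Since $\eps^{-10}\le h^{-2}$ and $\eps D\ge h$, the second term of $3\Gamma_s$ is at most $3C_1\eps DQ^3\ln^5(sQ)$. This is at most $\eps sD/2$ when $s\ge CQ^7$. For smaller $s$, the second term is at most $C\eps^{-10}\Lambda\ln^5Q$. In both cases, (\ref{eq:count}) gives
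\[
s\le s_0:=\frac{(1+4\eps)\ell_n+C\eps^{-10}\Lambda\ln^5Q}{(1-\eps)D}\enspace .
\]
Each value of $s$ accounts for at most one pull. Counting also the initial pull, we get $\EE{T_i(n)}\le3+s_0$. To finish, use $\ell_n\le(1+\eps)\ln n+2\ln(2/\eps)$ and $(1+4\eps)(1+\eps)/(1-\eps)\le1+16\eps$. The additive $3$ is absorbed because $D\le1/\eps$. \qed
\end{proof}

\begin{proof}[Corollary \ref{cor:asymptotic}]
By Theorem~\ref{theorem:upper}, the upper limit is at most $(1+16\eps)/D_i(\eps)$ for every $\eps$. The functions $H_\eps(\nu_i,\cdot)$ are lower semicontinuous by (\ref{eq:variational}), and they increase to $\KL(\nu_i,\cdot)$. Their minima over the compact closure of $\{R\le R^\star\}$ therefore increase to $\overline{K}_i$. Each of these minima is at most $D_i(\eps)$. \qed
\end{proof}

\begin{proof}[Theorem \ref{theorem:lower}]
Put $r=\sqrt h$. Choose $\delta\in[r,1]$ and a finite $d\le d(r,\delta)$ with $\delta^2d/h\ge\frac12\min\{n,\Lambda(h)/h\}$. It suffices to prove the lower bound $c\min\{n,\delta^2d/h\}$. Write $\Pi$ for the projection of $\nR$ onto $[0,1]$.

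\smallskip\noindent{\em Case 1: $\delta^2d<200$.}
Take $u\in\cU$ with minimum $0$ and maximum $1$. Let $P_\pm$ put mass $\frac12\pm\frac r4$ on a maximizer and the rest on a minimizer. Let $R(G)=\Pi\big(\frac2r(G[u]-P_-[u])\big)$. Then $R(P_-)=0$ and $R(P_+)=1$. Every $G$ with $R(G)=0$ is at total variation distance at least $r/2$ from $P_+$, so the information gap is at least $h/4$.

The divergence between $P_+$ and $P_-$ is at most $4h/3$ in both directions. By Pinsker's inequality, if $t-1\le3/(8h)$, the histories before round $t$ under $(P_+,P_-)$ and $(P_-,P_+)$ are at total variation distance at most $\frac12$. Averaged over the two instances, the wrong arm is pulled in each such round with probability at least $\frac14$. One of the instances thus has expected regret at least $c\min\{n,1/h\}$, which is enough.

\smallskip\noindent{\em Case 2: $\delta^2d\ge200$.}
Let $\xi_1,\dots,\xi_d$ be shattered with gap $\delta r$ at levels $1\le\tau_1\le\dots\le\tau_d\le1+r$. The convex hull of the value vectors of the $2^d$ shattering functions contains the box $\prod_j[\tau_j,\tau_j+\delta r]$. Indeed, for any $a\in\nR^d$, the vector for $S=\{j:a_j>0\}$ has at least as large an inner product with $a$ as any point of the box. So every point of the box is the value vector of a nonnegative member of $\cU$.

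Let $k=\lfloor d/2\rfloor$ and $\gamma=r/\delta\le1$. Then $k\ge100$ and $k\delta\ge8$. Form the pairs $(\xi_{2j-1},\xi_{2j})$, $j\le k$. A vector $\omega\in\{0,1\}^k$ selects one point from each pair. Let $P_\omega$ give mass $(1+\gamma)/(2k)$ to each selected point and $(1-\gamma)/(2k)$ to its partner. Let $u_\omega\in\cU$ be nonnegative, equal to $\tau_j+\delta r$ at the selected points $\xi_j$, and equal to $\tau_j$ at the other points $\xi_j$.

By the Gilbert--Varshamov bound, there is a set $\Omega\subseteq\{0,1\}^k$ of even size $2N$, with $N\ge e^{k/8}/3$, whose elements pairwise differ in at least $k/4$ places. Since $\sum_j(\tau_{2j}-\tau_{2j-1})\le r$, distinct $\omega,\omega'\in\Omega$ satisfy
\begin{equation}\label{eq:signal}
P_\omega[u_\omega]-P_{\omega'}[u_\omega]\ge\frac\gamma k\left(\frac{k\delta r}{4}-r\right)=\frac h4-\frac{h}{k\delta}\ge\frac h8\enspace .
\end{equation}

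Next we split $\Omega$ into two halves that are hard to tell apart. Let $m=\lfloor k/(16\gamma^2)\rfloor\ge c\,\delta^2d/h$. The density of $P_\omega^{\otimes m}$ with respect to $m$ uniform draws from the $2k$ points has second moment $(1+\gamma^2)^m\le e^{k/16}$. Group $\Omega$ into $N$ pairs. From each pair, send one element to $\Omega_0$ and the other to $\Omega_1$, using independent fair coins. Let $Q_a$ be the average of $P_\omega^{\otimes m}$ over $\omega\in\Omega_a$. In the squared $L^2$ norm of the density of $Q_0-Q_1$, the cross terms vanish on averaging over the coins, and what is left is at most $2e^{k/16}/N\le6e^{-k/16}$. So we can fix a split with $\|Q_0-Q_1\|_1\le\frac12$. Define
\[
R(G)=\Pi\left(1+\frac8h\max_{\omega\in\Omega_1}\big(G[u_\omega]-P_\omega[u_\omega]\big)\right)\enspace .
\]
This risk measure is continuous and respects $\cU$. We have $R(P_\omega)=1$ for $\omega\in\Omega_1$, and (\ref{eq:signal}) gives $R(P_\omega)=0$ for $\omega\in\Omega_0$.

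To bound the information gap, let $\omega\in\Omega_1$ and $R(G)=0$, so that $G[u_\omega]\le P_\omega[u_\omega]-h/8$. The function $v=1+(u_\omega-1)/64$ is positive on $\cX$. On the support of $P_\omega$ we have $0\le v-1\le r/32$, and hence $\ln_{1/2}v=1-1/v\ge(v-1)-h/1024$. By (\ref{eq:variational}),
\[
H_{1/2}(P_\omega,G)\ge P_\omega[v]-G[v]-\frac{h}{1024}\ge\frac{h}{512}-\frac{h}{1024}=\frac{h}{1024}\enspace .
\]

Finally, draw $\omega_0\in\Omega_0$ and $\omega_1\in\Omega_1$ uniformly and independently, and assign $P_{\omega_0}$ and $P_{\omega_1}$ to the two arms in random order. Depending on the order, the first $m$ samples of the two arms have law $Q_0\otimes Q_1$ or $Q_1\otimes Q_0$. These laws are at total variation distance at most $\frac12$. In each round $t\le m$, the wrong arm is therefore pulled with probability at least $\frac14$. Some instance in the support of this prior has expected regret at least $\frac14\min\{n,m\}$. \qed
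\end{proof}

\begin{proof}[Corollary \ref{cor:characterization}]
Theorem~\ref{theorem:upper} with $\eps=\frac12$ and $D=h$ shows that (ii) implies (i), with $\Psi$ of the stated form. If $\Lambda(h)=\infty$ for some $h$, then Theorem~\ref{theorem:lower} forces $\Psi(n,h/1024)\ge cn$ for all $n$. So (i) implies (ii).

A set counted by $d(r,\delta)$ is shattered by the functions $\min(u/3,1)$ with gap $\delta r/3$. Since $\Lambda(h)\le d(\sqrt h,\sqrt h)$, (iii) implies (ii). Conversely, suppose that the functions $\min(u,1)$ shatter a set with gap $a\le1$. Then the functions $1+u$ shatter it with gap $a$ at levels in $[1,2]$. Its size is at most $d(1,a)\le d(a,a)\le\Lambda(a^2)/a^2$, so (ii) implies (iii). \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{AJK21} Agrawal, S., Juneja, S., Koolen, W.M.: Regret minimization in heavy-tailed bandits. In: COLT (2021)

\bibitem{ABCH97} Alon, N., Ben-David, S., Cesa-Bianchi, N., Haussler, D.: Scale-sensitive dimensions, uniform convergence, and learnability. J. ACM 44 (1997)

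\bibitem{AB99} Anthony, M., Bartlett, P.L.: Neural Network Learning: Theoretical Foundations. Cambridge University Press (1999)

\bibitem{Baudry21} Baudry, D., Gautron, R., Kaufmann, E., Maillard, O.A.: Optimal Thompson sampling strategies for support-aware CVaR bandits. In: ICML (2021)

\bibitem{BM06} B\"auerle, N., M\"uller, A.: Stochastic orders and risk measures: consistency and bounds. Insurance Math. Econom. 38 (2006)

\bibitem{BK96} Burnetas, A.N., Katehakis, M.N.: Optimal adaptive policies for sequential allocation problems. Adv. Appl. Math. 17 (1996)

\bibitem{Cappe13} Capp\'e, O., Garivier, A., Maillard, O.A., Munos, R., Stoltz, G.: Kullback--Leibler upper confidence bounds for optimal sequential allocation. Ann. Statist. 41 (2013)

\bibitem{Cassel18} Cassel, A., Mannor, S., Zeevi, A.: A general approach to multi-armed bandits under risk criteria. In: COLT (2018). Extended version: arXiv:1806.01380

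\bibitem{Chang26} Chang, J.Q.L.: Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191 (2026)

\bibitem{CT22} Chang, J.Q.L., Tan, V.Y.F.: A unifying theory of Thompson sampling for continuous risk-averse bandits. In: AAAI (2022)

\bibitem{Devroye82} Devroye, L.: Bounds for the uniform deviation of empirical measures. J. Multivariate Anal. 12 (1982)

\bibitem{Ekern80} Ekern, S.: Increasing $N$th degree risk. Econom. Lett. 6 (1980)

\bibitem{GMS19} Garivier, A., M\'enard, P., Stoltz, G.: Explore first, exploit next: the true shape of regret in bandit problems. Math. Oper. Res. 44 (2019)

\bibitem{Hoeffding63} Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58 (1963)

\bibitem{KS94} Kearns, M.J., Schapire, R.E.: Efficient distribution-free learning of probabilistic concepts. J. Comput. System Sci. 48 (1994)

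\bibitem{LR85} Lai, T.L., Robbins, H.: Asymptotically efficient adaptive allocation rules. Adv. Appl. Math. 6 (1985)

\bibitem{LL23} Liang, H., Luo, Z.Q.: A distribution optimization framework for confidence bounds of risk measures. In: ICML (2023)

\bibitem{LRS15} Liang, T., Rakhlin, A., Sridharan, K.: Learning with square loss: localization through offset Rademacher complexity. In: COLT (2015)

\bibitem{Maillard13} Maillard, O.A.: Robust risk-averse stochastic multi-armed bandits. In: ALT (2013)

\bibitem{MV03} Mendelson, S., Vershynin, R.: Entropy and the combinatorial dimension. Invent. Math. 152 (2003)

\bibitem{Muller97} M\"uller, A.: Stochastic orders generated by integrals: a unified study. Adv. Appl. Probab. 29 (1997)

\bibitem{Ossiander87} Ossiander, M.: A central limit theorem under metric entropy with $L_2$ bracketing. Ann. Probab. 15 (1987)

\bibitem{RS70} Rothschild, M., Stiglitz, J.E.: Increasing risk: I. A definition. J. Econom. Theory 2 (1970)

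\bibitem{Sani12} Sani, A., Lazaric, A., Munos, R.: Risk-aversion in multi-armed bandits. In: NIPS (2012)

\bibitem{WS95} Wong, W.H., Shen, X.: Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Ann. Statist. 23 (1995)

\bibitem{ZIC14} Zimin, A., Ibsen-Jensen, R., Chatterjee, K.: Generalized risk-aversion in stochastic multi-armed bandits. arXiv:1405.0833 (2014)

\end{thebibliography}

\end{document}
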